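# On the Tight Threshold for Oblivious Transfer in Two-Party Differential Privacy: Low Confidence and Small ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties wish to estimate the inner product of their vectors in $\{\pm1\}^n$ under $(\varepsilon,\delta)$ computational differential privacy. Haitner, Mazor, Silbak and Tsfadia [STOC '22] showed that achieving error $\ell\ge\log n$ with probability $c\,e^{c\varepsilon}\ell/\sqrt n$ implies key agreement, provided that $\delta\le1/n^2$.

We weaken this hypothesis to a tight one and strengthen the conclusion to oblivious transfer. For $\varepsilon=O(1)$, every $\delta$ and every $\ell\ge1$, it suffices that the success probability exceed
$$\Big(\varepsilon+\sqrt\delta+\frac1{\sqrt n}\Big)\frac{\ell}{\sqrt n}+\delta$$
by a constant factor. Up to a constant factor, this probability is achievable without cryptography. For negligible $\delta$, our threshold is tight for unbounded $\varepsilon$ as well. The result covers protocols that succeed with polynomially small probability, and protocols whose error is far above $\sqrt n$ but below the $\sqrt n/\varepsilon$ of randomized response. Our main tools are a martingale bound on predicting the phase of a noisy inner product, and a square-root form of group privacy for publicly shuffled inputs.

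## 1 Introduction

Differential privacy [DMNS06] limits the effect of one record on what an observer sees. A mechanism $f$ is $(\varepsilon,\delta)$-differentially private if $\Pr[f(x)\in\mathcal T]\le e^\varepsilon\Pr[f(x')\in\mathcal T]+\delta$ for every event $\mathcal T$ and all $x,x'$ differing in one entry. In the two-party setting, $\mathsf A$ holds $x\in\{\pm1\}^n$, $\mathsf B$ holds $y\in\{\pm1\}^n$, and the requirement applies to each party's view as a function of the other party's input.

The standard test case is the inner product $\langle x,y\rangle$, or equivalently the Hamming distance. For $\varepsilon\le1$, a trusted curator achieves error $O(1/\varepsilon)$, whereas randomized response achieves $O(\sqrt n/\varepsilon)$. McGregor et al. [MMPRTV10] proved that two parties cannot avoid error $\widetilde\Omega(\sqrt n)$.

**Computational differential privacy (CDP).** If only efficiently recognizable events $\mathcal T$ count, the parties can emulate the curator using oblivious transfer (OT) [BNO08, MPRV09]. Two partial converses are known.

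- Haitner, Mazor, Silbak and Tsfadia [HMST22] obtain key agreement from error $\ell\ge\log n$ with probability $c\,e^{c\varepsilon}\ell/\sqrt n$, for $\delta\le1/n^2$. They need privacy only against an external observer.
- Haitner, Mazor, Silbak, Tsfadia and Yan [HMSTY25] obtain OT from error $n^{1/6}/(c\,e^{c\varepsilon})$ with probability $0.999$, for $\delta\le1/(3n)$. They leave larger errors open, and note that their theorem does not cover low confidence.

Both hypotheses are far from what is achievable without cryptography when $\varepsilon$ is small. For $\varepsilon=n^{-1/4}$, for example, randomized response has error $n^{3/4}$, and neither theorem applies to a protocol with error $n^{0.6}$.

**Question.** Does every significant improvement over the information-theoretic protocols, in error or in confidence, require oblivious transfer?

### 1.1 Our Results

The answer is positive whenever $\varepsilon$ is bounded or $\delta$ is negligible. Throughout, $C$ is a sufficiently large universal constant.

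**Theorem 1.1 (Main result).** Let $\Pi$ be an $(\varepsilon,\delta)$-CDP protocol and let $\ell\ge1$. Suppose that on every pair of inputs, its common output is within $\ell$ of $\langle x,y\rangle$ with probability at least
$$C\left[\Big(e^\varepsilon-1+\sqrt\delta+\frac1{\sqrt n}\Big)\frac{\ell}{\sqrt n}+e^{6\varepsilon}\delta\right].$$
Then OT can be constructed from $\Pi$. If $\Pi$ is CDP only against an external observer, then key agreement can be constructed from it.

This bound is tight up to a constant factor for all $n,\ell,\delta$ when $\varepsilon=O(1)$, and for all $n,\ell,\varepsilon$ when $\delta\le n^{-3}$ (Proposition 4.9). For $\varepsilon\le1$ and negligible $\delta$, it says that confidence $C'(\varepsilon\ell/\sqrt n+\ell/n)$ implies OT, for a universal $C'$.

The theorem of [HMST22] also applies when accuracy holds only for uniform inputs, and that of [HMSTY25] allows the estimate to be seen by one party only. Our second theorem covers these settings.

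**Theorem 1.2 (Uniform inputs).** The conclusions of Theorem 1.1 hold if, on uniform inputs, the common output has error at most $\ell\ge1$ with probability at least
$$C\big(e^\varepsilon\ell/\sqrt n+e^{6\varepsilon}\delta\big).$$
If $\Pi$ is CDP and only $\mathsf B$ learns the estimate, then probability $C(e^\varepsilon\ell/\sqrt n+\delta^{1/6})$ suffices for OT.

Up to the values of the universal constants, Theorem 1.2 contains both earlier theorems. All our constructions are uniform, and are secure for all sufficiently large security parameters.

### 1.2 Additional Related Work

For the XOR of two bits, OT is known to be necessary for non-trivial accuracy [GKMPS16, HMSS19]. Haitner, Mazor, Shaltiel and Silbak [HMSS19] discovered that agreement need only exceed the *square* of the leakage, when leakage is measured by log-ratio. Section 7 adapts their amplification to a second-moment notion of leakage. It also uses advantage distillation [Mau93], the pairing trick of [CK88], and the amplification theorem of [Wul07].

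Alabi and Khabiboulline [AK26] obtain constant error unconditionally in a quantum model with restricted honest parties. Our protocols and adversaries are classical.

### 1.3 Open Questions

We do not know whether the factor $e^{6\varepsilon}$ can be removed. It is the only gap between Theorem 1.1 and Proposition 4.9. When only one party learns the estimate, the right dependence on $\delta$ and on small $\varepsilon$ also remains open.

### 1.4 Paper Organization

Section 2 is an overview, and Section 3 gives definitions. Section 4 proves both theorems from two lemmas, which are established in Sections 5 and 6. Section 7 contains the amplification step used in Section 5.

## 2 Our Technique

Let $W$ be the error of the protocol on random inputs $X,Y$. As in [MMPRTV10], we work with Fourier coefficients.

### 2.1 Low Confidence

Take $\varepsilon$ to be constant. If $\Pr[|W|\le\ell]\gg\ell/\sqrt n$, then some coefficient $\gamma=|\mathbb E\cos(\omega W)|$ is much larger than $e^{-cn\omega^2}$. It may still be polynomially small.

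The idea of injecting noise to obtain OT comes from [HMSTY25]. In our protocol *both* parties publish slightly noisy copies $\widetilde X,\widetilde Y$ of their entire inputs. They then hold additive shares of
$$\langle X,Y\rangle-\langle X-\widetilde X,Y-\widetilde Y\rangle .$$
Neither party knows the subtracted term. It damps the correlation between the phases of the shares by about $e^{-t/2}$, where $t$ is set by the noise rate. We show that it damps each party's ability to predict the other's phase by almost the same factor. The correlation only has to beat the square of this advantage, and $\gamma e^{-t/2}\gg e^{-t}$ for a suitable $t=O(1+\log(1/\gamma))$.

The prediction bound is proved one coordinate at a time. Each step exploits an inconsistency among four values, in the spirit of the "inconsistent variant" claim of [HMST22].

### 2.2 Large δ

This argument requires $\delta\ll\gamma^6$. To tolerate $\delta$ as large as a constant fraction of the success probability, we treat each scale $L$ of the error separately. The parties reveal all but roughly $L^2$ coordinates, and keep the execution only if the error appears not much larger than $L$. This magnifies the Fourier coefficients at scale $L$. If no scale yields OT, the density of $W$ changes by only a bounded factor across all scales.

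### 2.3 Small ε

To reach errors above $\sqrt n$, each party repeats each of its bits $m$ times. Ordinary group privacy permits $m\approx1/\varepsilon$, but we need $m\approx1/\varepsilon^2$. We show that after a random signed permutation of the coordinates, even a *public* one, changing $m$ coordinates costs only about $\varepsilon\sqrt m$, provided that the inner product is unchanged. A little private padding lets each party meet this proviso.

## 3 Preliminaries

### 3.1 Notation and Conventions

All quantities depend on a security parameter $\kappa$. We assume that $n\le\mathrm{poly}(\kappa)$ and that $n,\varepsilon,\delta,\ell$ are computable in polynomial time. Honest parties are uniform PPT, and adversaries are semi-honest. *Efficient* means computable by randomized circuits of polynomial size. Statements about efficient algorithms are for all large $\kappa$, and *noticeable* means at least $1/\mathrm{poly}(\kappa)$. We ignore negligible errors caused by finite precision or by cutting off loops.

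The notation $O(\cdot)$ hides universal constants. We write $\|F\|=(\mathbb E|F|^2)^{1/2}$, $x^{\oplus j}$ for $x$ with entry $j$ negated, and $x\cdot y$ for the entrywise product.

When the parties *find* a parameter, $\mathsf A$ estimates the relevant expectations by simulating the protocol locally, and announces her choice. This fails with negligible probability. Since adversaries are non-uniform, it suffices to prove security for each sequence of correctly found parameters.

### 3.2 Private Protocols and Channels

**Definition 3.1 (CDP).** A PPT protocol is $(\varepsilon,\delta)$-CDP if, for every efficient $[0,1]$-valued $D$ and all $x,y,j$,
$$\mathbb E\,D(V_B(x^{\oplus j},y))\le e^\varepsilon\,\mathbb E\,D(V_B(x,y))+\delta,$$
and the symmetric inequality holds for $V_A$. Here $V_A,V_B$ are the parties' views. The protocol is CDP *against an external observer* if this holds when $D$ sees only the transcript $T$. A common output is part of $T$.

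In the external-observer case, we *define* the views in $\Pi$ to be $(x,T)$ and $(y,T)$. By non-uniformity, the inequalities hold for these views. This lets us treat both cases together.

**Definition 3.2 (Channel).** A *channel* of size $n$ is a PPT protocol without inputs, in which $\mathsf A$ obtains $X\in\{\pm1\}^n$, and $\mathsf B$ obtains $Y\in\{\pm1\}^n$ and a real estimate $Z$ with $|Z|\le\mathrm{poly}(\kappa)$. Its *error* is $W=Z-\langle X,Y\rangle$. The estimate is *public* if it is part of the transcript. The channel is *$(\varepsilon,\delta)$-private* if, for every efficient $[0,1]$-valued $D$ and every $j$,
$$\mathbb E\,D(X^{\oplus j},V_B)\le e^\varepsilon\,\mathbb E\,D(X,V_B)+\delta,\tag{1}$$
and likewise for $(Y,V_A)$.

Running an $(\varepsilon,\delta)$-CDP protocol on uniform inputs gives an $(\varepsilon,\delta)$-private channel. To see this, change variables $X\mapsto X^{\oplus j}$ and hardwire the inputs into $D$.

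We also apply privacy to tests that can only be approximated by sampling, to any noticeable accuracy. When $\delta$ and $e^{-\varepsilon}$ are noticeable, this replaces $\delta$ by at most $2\delta$.

### 3.3 Oblivious Transfer and Key Agreement

**Definition 3.3 (Weak OT).** Consider a PPT protocol in which $\mathsf A$ outputs bits $s_0,s_1$, and $\mathsf B$ outputs $c\in\{0,1\}$ and a bit $w$. Let $E$ indicate that $w\ne s_c$. The protocol is a *weak OT* if $\Pr[E]\le0.01$, and no efficient algorithm guesses $c$ from $(V_A,E)$, or $s_{1-c}$ from $(V_B,E)$, with probability above $0.51$.

We use two published amplification theorems.

- **[Wul07].** If such a protocol has error probability $r$ and guessing probabilities $(1+p)/2$ and $(1+q)/2$, with $p+q+2r\le0.24$, then it yields semi-honest OT.
- **[Hol05].** Suppose the parties' output bits agree with probability at least $(1+a)/2$, and that, given agreement, an efficient eavesdropper guesses the bit with probability at most $1-b/2$. If the constants satisfy $b>(1-a)/(1+a)$, then the protocol yields key agreement.

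**Proposition 3.4.** A weak OT built from $\Pi$ yields OT if $\Pi$ is CDP. In the external-observer case it yields key agreement.

*Proof.* The first statement is [Wul07]. For the second, we use the standard passage from OT to key agreement. Party $\mathsf B$ announces $c$, and the keys are $s_c$ and $w$.

For an eavesdropper $F$, let $p_1=\Pr[F(T,c)=s_c]$ and $p_2=\Pr[F(T,1-c)=s_{1-c}]$. Both views contain $T$, so $p_2\le0.51$. Party $\mathsf A$ can guess $c$ as the unique $i$ with $F(T,i)=s_i$, tossing a coin if there is no unique such $i$. She succeeds with probability $\frac12+\frac{p_1-p_2}2$, so $p_1\le0.53$. Now apply [Hol05]. ∎

## 4 Oblivious Transfer from Differentially Private Inner Product

By Proposition 3.4, it suffices to build a weak OT. We may assume that $\ell$ is an integer and that the output of $\Pi$ is an integer in $[-n,n]$. We write $\beta$ for its success probability. The following lemma is proved in Section 5.

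**Lemma 4.1 (A large coefficient gives weak OT).** Let $c_0=10^{-4}$. There is a constant $C_0\ge3$ with the following property. Given an $(\varepsilon,\delta)$-private channel of size $n$, with $\delta$ noticeable, and a frequency $\omega\in(0,\frac14]$ such that
$$|\mathbb E\cos(\omega W)|\ge C_0\big(\exp(-c_0n\omega^2e^{-2\varepsilon})+\delta^{1/6}\big),\tag{2}$$
one can construct a weak OT.

### 4.1 Flat Channels

Fix an $(\varepsilon,\delta)$-private channel with a public estimate, and integers $1\le k\le n$ and $0\le H\le n$. Its *$(k,H)$-restriction* runs the channel, picks a public uniform $k$-subset $K\subseteq[n]$, and publishes $X_j,Y_j$ for all $j\notin K$. It accepts if $|U|\le H$, where
$$U=\Big(1-\frac kn\Big)Z-\sum_{j\notin K}X_jY_j .$$
Denote this event by $\mathrm{Acc}$ and its probability by $P$.

Repeating until acceptance gives a channel of size $k$, with outputs $X_K,Y_K$ and estimate $Z-\sum_{j\notin K}X_jY_j$. Its error is $W$ conditioned on $\mathrm{Acc}$. This channel is $(\varepsilon,\delta/P)$-private. Indeed, fix $K$, multiply the test by $1_{\mathrm{Acc}}$, and apply (1). Flipping a coordinate in $K$ does not affect the indicator, and rejected executions are independent of the accepted one.

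If the estimate is not public, we allow only $k=n$. In that case $U=0$ and $P=1$.

**Definition 4.2.** The channel is *flat* if, for all allowed $k,H$ and all $\omega\in(0,\frac14]$,
$$\big|\mathbb E[\cos(\omega W)1_{\mathrm{Acc}}]\big|\le2C_0\big(P\exp(-c_0k\omega^2e^{-2\varepsilon})+P^{5/6}\delta^{1/6}\big).\tag{3}$$

**Claim 4.3.** Consider an explicit family of polynomially many private channels, each with known privacy parameters and noticeable $\delta$. If for every large $\kappa$ some member is not flat, then the family yields a weak OT.

*Proof.* Let $\Gamma$ be the left side of (3) minus half of its right side. If $\Gamma>0$, then $P>P^{5/6}\delta^{1/6}$, so $P>\delta$ and the restriction runs in polynomial time. Dividing by $P$ shows that the restriction satisfies (2).

If (3) fails, then $\Gamma>P^{5/6}\delta^{1/6}>\delta$. Moreover, $\Gamma$ has a polynomial Lipschitz constant in $\omega$ and can be estimated by sampling. By searching a polynomial grid, the parties therefore find a member and a triple $(k,H,\omega)$ with $\Gamma>0$. They then apply Lemma 4.1. ∎

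We next show that the error of a flat channel has little structure at each scale. An *$L$-band* is a smooth even function $\chi$ supported on
$$\frac1{8L}\le|\omega|\le\min\Big\{\frac1{2L},\frac14\Big\},$$
with $|\chi|\le1$ and $|\chi''|\le L^2$. Write $\chi[W]=\int\chi(\omega)\,\mathbb E\cos(\omega W)\,d\omega$.

**Lemma 4.4 (One scale).** Consider a flat $(\varepsilon,\delta)$-private channel of size $n$ with a public estimate. Suppose that $L\ge1$, $M\ge1+\varepsilon$ and $Q$ satisfy:

1. $\Pr[W\in I]\le Q|I|$ for every interval $I$ of length at least $L$;
2. $Me^\varepsilon L\le\sqrt n/2$;
3. $QL\ge M^{16}e^{5\varepsilon}\delta$.

Then $|\chi[W]|=O(Q/M)$ for every $L$-band $\chi$.

*Proof.* Take $k=\lceil(Me^\varepsilon L)^2\rceil\le n/2$ and $H=\lceil M^2e^\varepsilon L\rceil\le n$. We have
$$U=\Big(1-\frac kn\Big)W+R,\qquad R=\sum_{j\in K}X_jY_j-\frac kn\langle X,Y\rangle.$$
Given the execution of the channel, $R$ has mean $0$ and variance at most $k$. Chebyshev's inequality gives two bounds:

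- If $|W|\le H/2$, the rejection probability is at most $4k/H^2\le8/M^2$.
- If $|W|\ge4H$, the acceptance probability is at most $16k/W^2$.

Summing the second bound over dyadic ranges of $|W|$, using condition 1, gives $P=O(QH)=O(QLM^2e^\varepsilon)$.

Let $f(w)=\int\chi(\omega)\cos(\omega w)\,d\omega$, so that $\chi[W]=\mathbb Ef(W)$. The trivial bound and two integrations by parts give $|f(w)|\le\min\{1/L,L/w^2\}$. By condition 1, $\mathbb E|f(W)|=O(Q)$, and the range $|W|>H/2$ contributes $O(QL/H)$ to this expectation. The first bound above therefore gives
$$\mathbb E\big[|f(W)|(1-1_{\mathrm{Acc}})\big]=O(Q/M^2).$$
On the support of $\chi$ we have $k\omega^2e^{-2\varepsilon}\ge M^2/64$. Flatness thus gives
$$\big|\mathbb E[f(W)1_{\mathrm{Acc}}]\big|\le O(Q)\left(M^2e^\varepsilon e^{-c_0M^2/64}+\Big(\frac{M^{10}e^{5\varepsilon}\delta}{QL}\Big)^{1/6}\right).$$
This is $O(Q/M)$, by $\varepsilon\le M$ and condition 3. ∎

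**Claim 4.5 (Summing the scales).** Let $W$ be integer-valued. Suppose that the maximum of $\Pr[|W-c|\le\ell]$ over $c\in\mathbb Z$ is attained at $c=0$ and equals $Q\ell$. Then $\Pr[W\in I]\le2Q|I|$ whenever $|I|\ge\ell$. Moreover, with $L_j=2^j\ell$, for every $J\ge0$ there are $L_j$-bands $\chi_j$ such that
$$Q\le O\left(\int_0^{\min\{1/4,\,1/L_J\}}|\mathbb E\cos(\omega W)|\,d\omega+\sum_{0\le j<J}|\chi_j[W]|\right).\tag{4}$$

*Proof.* For the first statement, cover the integers of $I$ by windows of radius $\ell$.

The second statement is Esseen's smoothing argument with a dyadic decomposition. Fix a smooth even $\varphi$ supported on $[-\frac14,\frac14]$ whose cosine transform is nonnegative everywhere and at least $1$ on $[-1,1]$. A multiple of the self-convolution of a nonnegative even bump on $[-\frac18,\frac18]$ has these properties. Then
$$Q\le\int\varphi(\ell\omega)\,\mathbb E\cos(\omega W)\,d\omega.$$
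Fix a smooth even $\xi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. We have
$$\varphi(\ell\omega)=\varphi(\ell\omega)\xi(L_J\omega)+\sum_{j<J}\varphi(\ell\omega)\big(\xi(L_j\omega)-\xi(2L_j\omega)\big).$$
The $j$-th summand is a universal constant times an $L_j$-band. ∎

At scale $L_j$ we will use $M_j=A\cdot2^{\min\{j,J-j\}/20}$, for a suitable $A$. These numbers satisfy
$$\sum_j\frac1{M_j}=O\Big(\frac1A\Big),\qquad M_j^{16}\le A^{16}2^j,\qquad M_jL_j\le AL_J,\qquad M_j^{20}L_j\le A^{20}L_J.\tag{5}$$

### 4.2 Uniform Inputs

*Proof of Theorem 1.2.* Since $\beta\le1$, we have $e^\varepsilon\le\sqrt n$. Raising $\delta$ to at least $n^{-4}$ therefore changes the hypotheses by at most a factor of two.

Consider the channels that run $\Pi$ on uniform inputs and subtract an integer $c\in[-2n,2n]$ from the estimate. One of them satisfies the hypothesis of Claim 4.5, with $Q\ge\beta/\ell$. By Claim 4.3, it suffices to show that this channel is not flat.

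Suppose it is flat. By (3) with $k=n$, the integral in (4) is
$$O\big(e^\varepsilon/\sqrt n+\delta^{1/6}/L_J\big).\tag{6}$$
If only $\mathsf B$ learns the estimate, taking $J=0$ gives $\beta=O(e^\varepsilon\ell/\sqrt n+\delta^{1/6})$, a contradiction.

For a common output, put $A=A_0(1+\varepsilon)$, where $A_0$ is a large constant. Take $C$ large enough that the hypothesis implies $\beta\ge A^{16}e^{5\varepsilon}\delta$. Let $J\ge0$ be maximal subject to $Ae^\varepsilon L_J\le\sqrt n/2$, with $J=0$ if there is no such value. Then $1/L_J\le4Ae^\varepsilon/\sqrt n$ and $A\delta^{1/6}\le1$, so (6) is $O(e^\varepsilon/\sqrt n)$.

By (5) and $QL_j\ge2^j\beta$, Lemma 4.4 applies with parameters $(L_j,M_j,2Q)$ for every $j<J$. Hence (4) gives
$$Q\le O(e^\varepsilon/\sqrt n)+O(Q/A_0).$$
For large $A_0$, this means that $\beta=O(e^\varepsilon\ell/\sqrt n)$, a contradiction. ∎

### 4.3 Small ε

The *shuffled protocol* $\Pi'$ chooses a public uniform permutation $\pi$ of $[n]$ and public uniform signs $\sigma\in\{\pm1\}^n$. It runs $\Pi$ on the inputs whose entries at position $\pi(s)$ are $\sigma_sx_s$ and $\sigma_sy_s$. It inherits the privacy and the worst-case accuracy of $\Pi$, and the distribution of its output depends only on $\langle x,y\rangle$. The following lemma is proved in Section 6.

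**Lemma 4.6 (Group privacy under a public shuffle).** Let $\Pi$ be $(\varepsilon,\delta)$-CDP, with $\varepsilon\le1$ and $\delta$ noticeable. Suppose that $x,x'$ differ in $2m\ge4$ coordinates and $\langle x,y\rangle=\langle x',y\rangle$. Then for every efficient $[0,1]$-valued $D$, the view $V'_B$ of $\mathsf B$ in $\Pi'$ satisfies
$$\mathbb E\,D(V'_B(x',y))\le2\,\mathbb E\,D(V'_B(x,y))+O\big(m(\varepsilon^2+\delta)\big).$$
The same holds with the parties exchanged.

In the rest of this subsection, assume that $\varepsilon\le1$ and $\delta\ge1/n$, and put $\eta=\sqrt{\varepsilon^2+\delta}$. Let $\tau$ be a random integer congruent to $n$ modulo $2$, with probabilities proportional to $\max\{n/2-|\tau|,0\}$. Let $W$ be the error of $\Pi'$ on inputs whose inner product is distributed as $\tau$.

**Protocol 4.7 (The block channel $\mathcal C_m$).** Here $1\le m\le n/100$ and $N=2\lfloor n/(12m)\rfloor\ge n/(7m)$.

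1. The parties sample private uniform $X,Y\in\{\pm1\}^N$, and a public $\tau$.
2. $\mathsf A$ privately samples an even $a\in[-N,N]$, with probabilities proportional to $2^{-|a|/2}$. $\mathsf B$ samples $b$ in the same way. If $m=1$, they set $a=b=0$ instead.
3. Let $w(a)\in\{\pm1\}^N$ be the sorted vector with sum $a$. $\mathsf A$ forms $(X,w(a),1^N)$ and $\mathsf B$ forms $(Y,1^N,w(b))$. They repeat each entry $m$ times, and complete the vectors to length $n$ using public strings of inner product $\tau$.
4. They run $\Pi'$ on these vectors and obtain $Z_0$. The channel has outputs $X,Y$ and estimate $(Z_0-\tau)/m$.

Denote the error of $\mathcal C_m$ by $W_m$.

**Claim 4.8.** The channel $\mathcal C_1$ is $(\varepsilon,\delta)$-private, and $\mathcal C_m$ is $(\ln4,O(m\eta^2))$-private for $m\ge2$. Moreover, $mW_m$ is within statistical distance $O(m/n)$ of $W+m(a+b)$, where $W$ is independent of $a,b$.

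*Proof.* For $m=1$, flipping $X_j$ changes a single input coordinate of $\Pi'$.

For $m\ge2$, change variables $X\mapsto X^{\oplus j}$ in (1). Compare the choice $(X^{\oplus j},a)$ of $\mathsf A$ with the choice $(X,a')$, where $a'=a-2X_jY_j$. The resulting inputs differ in $2m$ coordinates and have the same inner product with the input of $\mathsf B$, so Lemma 4.6 applies. Also, $\Pr[a]\le2\Pr[a']$ unless $a'$ is out of range. The latter event has probability $O(2^{-N/2})=O(m/n)=O(m\eta^2)$. Averaging proves (1) with multiplier $4$. The other direction is symmetric.

The inputs to $\Pi'$ have inner product $S=\tau+m\langle X,Y\rangle+m(a+b)$, and $mW_m=(Z_0-S)+m(a+b)$. For even $d$, the triangular probability function $q$ of $\tau$ satisfies
$$\|q(\cdot+d)-q\|_1=O(|d|/n),\qquad\|q(\cdot+d)+q(\cdot-d)-2q\|_1=O(d^2/n^2).$$
The variable $m\langle X,Y\rangle$ is symmetric, with second moment at most $mn$, and $\mathbb E|a+b|=O(1)$. Hence $(S,a+b)$ is $O(m/n)$-close to the independent pair $(\tau,a+b)$. The claim follows because the distribution of $Z_0$ depends only on $S$. ∎

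*Proof of Theorem 1.1.* For $\varepsilon>1$, use Theorem 1.2. For $\varepsilon\le1$, raise $\delta$ to at least $1/n$. After adjusting $C$, the hypothesis gives
$$\beta\ge C(\eta\ell/\sqrt n+\delta).$$
In particular, $n\ge C$.

Consider the channels $\mathcal C_m$ for all $m$, with an arbitrary integer $c\in[-2n,2n]$ subtracted from $Z_0$. By Claim 4.3, it suffices to refute the assumption that they are all flat. Fix $c$ so that $W$, shifted accordingly, satisfies the hypothesis of Claim 4.5. Worst-case accuracy gives
$$Q\ge\beta/\ell\ge C\eta/\sqrt n\ge1/n.$$

Let $A$ be a large constant, and take $C$ large in terms of $A$. Let $J\ge0$ be maximal subject to $A^{20}L_J\le\sqrt n/\eta$, with $J=0$ if there is no such value. The integral in (4) is at most $1/L_J\le2A^{20}\eta/\sqrt n$.

Fix $j<J$, and abbreviate $L=L_j$, $M=M_j$ and $\chi=\chi_j$. By (5),
$$M^{20}L\le\sqrt n/\eta\le n.\tag{7}$$
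For $m\le L$, Claims 4.5 and 4.8 give $\Pr[mW_m\in I]\le2Q|I|+O(m/n)=O(Q|I|)$ whenever $|I|\ge L$. Thus $W_m$ satisfies condition 1 of Lemma 4.4 at scale $L/m$, with density parameter $\Theta(mQ)$.

*Case 1: $20ML\le\sqrt n$.* Apply Lemma 4.4 to $\mathcal C_1$. Condition 2 holds because $N\ge n/7$. Condition 3 follows from (5) and $QL\ge2^jC\delta$. Together with Claim 4.8, this gives
$$|\chi[W]|\le O(Q/M)+O\big(1/(nL)\big).$$

*Case 2: $20ML>\sqrt n$.* Put $m=\lceil1000M^2L^2/n\rceil$. Then $m\ge2$ and $m=O(M^2L^2/n)$. By (7), $m/n\le m/L=O(M^{-18})$. For large $A$, the channel $\mathcal C_m$ is therefore defined, and $\omega\mapsto\chi(\omega/m)$ is an $(L/m)$-band.

We apply Lemma 4.4 to $\mathcal C_m$ at scale $L/m$. Condition 2 reads $4ML/m\le\sqrt N/2$, which follows from $N\ge n/(7m)$ and the choice of $m$. For condition 3, the quantity to be bounded is, by (7),
$$O(M^{16}m\eta^2)=O\Big(M^{18}\frac{\eta^2L^2}{n}\Big)=O(M^{-2})\cdot\frac{\eta L}{\sqrt n}.$$
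This is at most $QL$ for large $A$. After rescaling, the lemma gives $|\chi[mW_m]|=O(Q/M)$.

Since $a+b$ is symmetric with bounded variance, Claim 4.8 gives
$$|\mathbb E\cos(\omega mW_m)-\mathbb E\cos(\omega W)|=O(m/n+\omega^2m^2).$$
Integrating against $\chi$ and using (7), we get
$$|\chi[mW_m]-\chi[W]|=O\Big(\frac m{nL}+\frac{m^2}{L^3}\Big)=O\Big(\frac1{nM^{16}}\Big)=O(Q/M).$$

Substituting both cases into (4) yields
$$Q\le O(A^{20}\eta/\sqrt n)+O(Q/A)+O(1/n).$$
For large $A$, this gives $Q=O(A^{20}\eta/\sqrt n)$, which contradicts $Q\ge C\eta/\sqrt n$. ∎

### 4.4 Tightness

**Proposition 4.9.** For all $n,\varepsilon,\delta$ and $\ell\ge1$, there is an information-theoretically $(\varepsilon,\delta)$-private protocol whose common output, on every input, has error at most $\ell$ with probability
$$\Omega\Big(\min\Big\{1,\ \Big(e^\varepsilon-1+\sqrt\delta+\frac1{\sqrt n}\Big)\frac\ell{\sqrt n}+\delta\Big\}\Big).$$

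*Proof.* It suffices to achieve each term separately. Revealing both inputs with probability $\delta$ achieves the last one.

Suppose an integer estimate has root-mean-square error at most an integer $R\ge\ell$. Adding a uniform integer from $[-2R,2R]$ gives error at most $\ell$ with probability $\Omega(\ell/R)$. The following elementary protocols supply the required values of $R$.

- Outputting $0$ has error at most $n$.
- Revealing each coordinate with probability $\delta$, by public coins, and rescaling has error at most $\sqrt{n/\delta}$.
- For $n^{-1/2}\le\varepsilon\le2$, $\mathsf A$ sends an $\varepsilon$-private randomized response $\widetilde x$. Then $\mathsf B$ announces $(\langle\widetilde x,y\rangle+\mathrm{Lap}(2/\varepsilon))/\tanh(\varepsilon/2)$. The error is $O(\sqrt n/\varepsilon)$.
- For $\varepsilon>2$, both parties publish randomized responses with flip probability $p=1/(1+e^{\varepsilon-1})$. They then publish $\langle x,\widetilde y\rangle$ and $\langle\widetilde x,y-\widetilde y\rangle$, each with $\mathrm{Lap}(2)$ noise. The sum has mean $(1-4p^2)\langle x,y\rangle$ and variance $O(p^2n+1)$. Rescaling gives error $O(e^{-\varepsilon}\sqrt n+1)$. ∎

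## 5 Weak Oblivious Transfer from One Fourier Coefficient

This section proves Lemma 4.1. We measure leakage as follows.

**Definition 5.1.** A bit $\nu\in\{\pm1\}$ has *quadratic leakage* $\Lambda$ given $V$ if
$$\mathbb E[\nu\,h(V)]\le\Lambda+\tfrac14\mathbb E[h(V)^2]$$
for every efficient $h$ with values in $[-1,1]$.

**Lemma 5.2 (Amplification).** There is a constant $c_1>0$ with the following property. Suppose a PPT protocol gives the parties uniform bits $u,v\in\{\pm1\}$ with noticeable correlation $\alpha=\mathbb E[uv]\le\frac12$. If $uv$ has quadratic leakage $c_1\alpha$ given either party's view, then the protocol yields a weak OT.

**Lemma 5.3 (Phases are unpredictable).** Consider an $(\varepsilon,\delta)$-private channel of size $n$. Obtain $\widetilde X,\widetilde Y$ by flipping each entry of $X,Y$ independently with probability $p$, where $0<p\le e^{-\varepsilon}/100$. Let $s=2|\sin2\theta|$, and assume that $s,\delta,e^{-\varepsilon}$ are noticeable. For an efficient complex-valued $g=g(V_B,\widetilde X,\widetilde Y)$ with $|g|\le1$, put
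$$\Phi_0=\mathbb E\big[g\,e^{i\theta\langle X,\widetilde Y\rangle}\mid X,V_B\big].$$
Then
$$\|\Phi_0\|\le e^{-0.45s^2p^2n}\|g\|+150\sqrt\delta.$$
The same holds with the parties exchanged.

Lemma 5.3 is proved in Section 5.2, and Lemma 5.2 in Section 7.

### 5.1 Proving Lemma 4.1

**Parameters.** Put $\gamma=|\mathbb E\cos(\omega W)|$, and define $t$ by $e^{-0.3t}=\gamma/C_0$. By (2),
$$1\le0.3t\le c_0n\omega^2e^{-2\varepsilon},\qquad\sqrt\delta\le e^{-0.9t}.\tag{8}$$
In particular, $\omega$ and $e^{-\varepsilon}$ are noticeable. The parties can estimate $\gamma$ within a constant factor, and running the proof with a lower estimate only changes $C_0$. We therefore treat $\gamma$, and the sign of $\mathbb E\cos(\omega W)$, as known.

For $\theta\in[\omega,2\omega]$, set $s=2\sin2\theta\ge3\omega$ and $p=\sqrt{t/n}/s$. By (8), $p\le e^{-\varepsilon}/100$. Define $\rho>0$ and $\theta'$ by
$$\rho e^{i\theta'}=(1-p^2)e^{i\theta}+p^2e^{-3i\theta}.$$
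Explicitly,
$$\rho^2=1-s^2p^2(1-p^2),\qquad\theta'=\theta-\arctan\frac{p^2\sin4\theta}{1-p^2+p^2\cos4\theta}.$$
Hence $\rho^n\ge(1-t/n)^{n/2}\ge e^{-0.6t}$ and $\theta/2\le\theta'\le\theta$. By continuity, some $\theta\in[\omega,2\omega]$ has $\theta'=\omega$. The parties compute it by bisection.

**Protocol 5.4.**

1. The parties run the channel and publish $p$-noisy copies $\widetilde X,\widetilde Y$. They choose a public uniform $\psi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$.
2. $\mathsf A$ computes $a=\langle X,\widetilde Y\rangle$ and outputs $u\in\{\pm1\}$ with mean $\cos(\theta a+\psi)$.
3. $\mathsf B$ computes $b=\langle\widetilde X,Y\rangle-\langle\widetilde X,\widetilde Y\rangle$ and outputs $v\in\{\pm1\}$ with mean $\cos(\omega Z-\theta b+\psi)$.

**Correlation.** Coordinate $j$ contributes $X_jY_j$ to $a+b$, unless both of its bits were flipped, in which case it contributes $-3X_jY_j$. Given the execution of the channel, we thus have
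$$\mathbb E\,e^{i\theta(a+b)}=\rho^ne^{i\omega\langle X,Y\rangle}.$$
Averaging over $\psi$ shows that $u$ and $v$ are uniform, and that $\mathbb E[uv]=\frac12\rho^n\,\mathbb E\cos(\omega W)$. After negating $v$ if necessary,
$$\tfrac12\ge\alpha=\tfrac12\rho^n\gamma\ge\tfrac12C_0e^{-0.9t}.$$
This is noticeable by (8).

**Leakage.** Let $h$ be an efficient $[-1,1]$-valued function of the view of $\mathsf B$. Then
$$\mathbb E[uvh]=\mathrm{Re}\,\mathbb E\big[g\,e^{i\theta\langle X,\widetilde Y\rangle}\big],\qquad g=vh\,e^{i\psi},$$
where $\psi$ and the coins of $\mathsf B$ count as coins of $g$. If $h$ is instead a function of the view of $\mathsf A$, then
$$\mathbb E[uvh]=\mathrm{Re}\,\mathbb E\big[g\,e^{i\theta\langle\widetilde X,Y\rangle}e^{-i\omega Z}\big],\qquad g=uh\,e^{-i\psi-i\theta\langle\widetilde X,\widetilde Y\rangle}.$$
Given the execution of the channel, $e^{-i\omega Z}$ is a constant of modulus one. In both cases, Lemma 5.3 and (8) give
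$$\mathbb E[uvh]\le e^{-0.45t}\|h\|+150\sqrt\delta\le151e^{-0.9t}+\tfrac14\|h\|^2.$$
The quadratic leakage is therefore at most $302\alpha/C_0$. For large $C_0$, Lemma 5.2 applies. ∎

### 5.2 Proving Lemma 5.3

Let $r_j\in\{0,1\}^2$ record whether $X_j$ and $Y_j$ were flipped. Consider the martingale
$$\Phi_j=\mathbb E\big[g\,e^{i\theta\langle X,\widetilde Y\rangle}\mid X,V_B,r_1,\dots,r_j\big].$$
Its norms are nondecreasing, and $\|\Phi_n\|\le\|g\|$. We may assume that $\|\Phi_0\|\ge150\sqrt\delta$. We will show that every step increases the norm by a fixed factor.

Fix $j$, and write $\Phi=\Phi_{j-1}$, $x=X_j$, $y=Y_j$ and $z=xy$. For $x',y'\in\{\pm1\}$, let $G(x',y')$ be the average of
$$g\cdot e^{i\theta\sum_{k\ne j}X_k\widetilde Y_k}$$
over $r_{j+1},\dots,r_n$ and the coins of $g$, with $(\widetilde X_j,\widetilde Y_j)$ set to $(x',y')$. The table $G$ is determined by $V_B$, by $r_1,\dots,r_{j-1}$, and by the entries of $X$ *other than* $X_j$. The four possible values of $\Phi_j$, indexed by $r_j$, are
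$$\begin{aligned}F_{00}&=G(x,y)e^{i\theta z},&F_{01}&=G(x,-y)e^{-i\theta z},\\F_{10}&=G(-x,y)e^{i\theta z},&F_{11}&=G(-x,-y)e^{-i\theta z}.\end{aligned}$$

For a candidate value $x'$ of $X_j$, define
$$\Delta(x')=\big|G(x',y)e^{i\theta x'y}-G(x',-y)e^{-i\theta x'y}\big|.$$
Then
$$\Delta(x)=|F_{00}-F_{01}|,\qquad\Delta(-x)=\big|F_{10}e^{-2i\theta z}-F_{11}e^{2i\theta z}\big|.$$
Since $|e^{-2i\theta z}-e^{2i\theta z}|=s$ and $|\Phi|\le1$, the triangle inequality gives
$$s|\Phi|\le|F_{10}-\Phi|+|F_{11}-\Phi|+\min\{\Delta(-x),s\}.$$

The test $\min\{\Delta(\cdot)/s,1\}^2$ can be approximated by sampling. Applying (1) to it gives
$$\|\min\{\Delta(-x),s\}\|\le e^{\varepsilon/2}\|\Delta(x)\|+s\sqrt{2\delta}.$$
Put $d_r=\|F_r-\Phi\|$. Then $\|\Delta(x)\|\le d_{00}+d_{01}$, and by assumption $\sqrt{2\delta}\le0.01\|\Phi\|$. Combining these inequalities,
$$0.99\,s\|\Phi\|\le d_{10}+d_{11}+e^{\varepsilon/2}(d_{00}+d_{01}).\tag{9}$$

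Martingale increments are orthogonal, so
$$\|\Phi_j\|^2-\|\Phi\|^2=(1-p)^2d_{00}^2+p(1-p)(d_{01}^2+d_{10}^2)+p^2d_{11}^2.$$
By Cauchy–Schwarz, the square of the right side of (9) is at most this increment times
$$\frac1{p(1-p)}+\frac1{p^2}+\frac{e^\varepsilon}{(1-p)^2}+\frac{e^\varepsilon}{p(1-p)}=\frac{1-p+pe^\varepsilon}{p^2(1-p)^2}\le\frac{1.031}{p^2}.$$
Therefore
$$\|\Phi_j\|^2\ge(1+0.95s^2p^2)\|\Phi_{j-1}\|^2\ge e^{0.9s^2p^2}\|\Phi_{j-1}\|^2.$$
Multiplying over $j$ proves the lemma. ∎

## 6 Group Privacy under a Public Shuffle

This section proves Lemma 4.6. Let $X,Y$ be the shuffled inputs handed to $\Pi$, and let $V$ be the view of $\mathsf B$ inside $\Pi$. The signs $\sigma$ are determined by $y$, $\pi$ and $Y$, so we may write the test as $D(V,\pi)$.

For $c\in\{\pm1\}^n$ with sum $\langle x,y\rangle$, say that $\pi$ *matches $c$ for $X$* if $X_{\pi(s)}Y_{\pi(s)}=c_s$ for all $s$. Define $P(c)=\mathbb E\,D(V,\pi)$ in the following experiment. The pair $(X,Y)$ is uniform among pairs with inner product $\langle x,y\rangle$, the view $V$ is generated from $(X,Y)$, and $\pi$ is uniform among the permutations matching $c$ for $X$. The two expectations in the lemma are exactly $P(x'\cdot y)$ and $P(x\cdot y)$.

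**The hybrids.** The vectors $x\cdot y$ and $x'\cdot y$ differ at coordinates $s_1,\dots,s_m$, where $x\cdot y$ is positive, and at coordinates $s'_1,\dots,s'_m$, where it is negative. Average $D$ over the permutations of each of these two sets. This changes neither expectation, so we may assume that $D$ is invariant under them.

Let $c^t$ be $x\cdot y$ negated at $s_1,s'_1,\dots,s_t,s'_t$. Put $P_t=P(c^t)$ and $P^*=\max_tP_t$.

Fix $t\ge1$. Call a position $i$ *positive* or *negative* according to the sign of $X_iY_i$. A *neighbor* $X'$ of $X$ is obtained by flipping a positive position $i$ and a negative position $j$. Define
$$G(X,X')=\mathbb E_\pi\big[D(V,\pi)\mid\pi\text{ matches }c^{t-1}\text{ for }X,\ \pi(s_t)=i,\ \pi(s'_t)=j\big].$$
For fixed $V$, this formula defines $G$ on every ordered pair of neighbors, and $G$ can be approximated by sampling.

The permutations averaged in $G(X',X)$ are exactly those that match $c^t$ for $X$ and satisfy $\pi(s_t)=j$ and $\pi(s'_t)=i$. Thus, for a uniform neighbor $X'$ of the true input $X$,
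$$P_t-P_{t-1}=\mathbb E\,d(X,X'),\qquad d(X,X')=G(X',X)-G(X,X').$$
The function $d$ is antisymmetric. Write $d(X,X')=g(X)+r(X,X')$, where $g(X)$ is its average over the neighbors $X'$.

**Claim 6.1.** $\displaystyle\|r(X,X')\|^2\le\frac{4P_{t-1}}{m-t+1}+\frac{4P_t}{t}$.

*Proof.* Fix $(X,Y,V)$, and let $\pi$ be uniform among the permutations matching $c^{t-1}$. Let $\mu=\mathbb E_\pi D$ and $h(i,j)=G(X,X')-\mu$, and put $q=m-t+1$. For $t\le k\le m$, let $h_k=h(\pi(s_k),\pi(s'_k))$. By the invariance of $D$, we have $\mathbb E[Dh_k]=\|h\|^2$ for each of these $q$ indices.

Let $n_+,n_-\ge m$ be the numbers of positive and negative positions. On a set of size $n_\pm$, the operator that moves to a uniform *different* element has eigenvalues $1$ and $-1/(n_\pm-1)$. Consider the tensor product of these two operators. Since $h$ has mean zero, for $k\ne k'$ we get
$$\mathbb E[h_kh_{k'}]\le\frac{\|h\|^2}{(n_+-1)(n_--1)}\le\frac{\|h\|^2}{q-1}.$$
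Hence $\|\sum_kh_k\|^2\le2q\|h\|^2$. By Cauchy–Schwarz and $0\le D\le1$,
$$q\|h\|^2=\mathbb E\Big[D\sum_kh_k\Big]\le\sqrt{2q\mu}\,\|h\|.$$
So $G(X,X')$ has conditional variance at most $2\mu/q$. The expectation of this bound over $(X,Y,V)$ is $2P_{t-1}/q$.

The same argument, with $c^t$ and the indices $k\le t$, bounds the expected conditional variance of $G(X',X)$ by $2P_t/t$. The variance of a difference is at most twice the sum of the variances. ∎

**Bounding $g$.** Choose a uniform positive position $i$ and distinct uniform negative positions $j,j'$. Put $X^1=X$, and obtain $X^2$ and $X^3$ by flipping $\{i,j\}$ and $\{i,j'\}$ respectively. Any two of these three vectors are neighbors.

Given $Y$, the triple is exchangeable, because its sets of positive positions consist of a common uniform set together with one of three distinct uniform elements. Relabeling the triple therefore amounts to generating $V$ from another member, which is at Hamming distance at most two from $X^1$. Applying CDP twice, for every permutation $(a,b,c)$ of $(1,2,3)$ and every $[0,1]$-valued test $f$ that can be approximated by sampling,
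$$\mathbb Ef(V,X^a,X^b,X^c)\le e^{2\varepsilon}\,\mathbb Ef(V,X^1,X^2,X^3)+O(\delta).\tag{10}$$

Write $g_a=g(X^a)$, $r_{ab}=r(X^a,X^b)$ and $d_{ab}=d(X^a,X^b)$. Taking $f=r_{12}^2/4$ in (10) gives $\|r_{ab}\|=O(\|r_{12}\|+\sqrt\delta)$ for all $a\ne b$. Antisymmetry gives $g_a+g_b=-r_{ab}-r_{ba}$. Since
$$2g_1=(g_1+g_2)+(g_1+g_3)-(g_2+g_3),$$
we conclude that $\|d_{12}\|=O(\|r_{12}\|+\sqrt\delta)$.

**Summing the hybrids.** Apply (10) to $f=\max\{-d_{12},0\}$, exchanging the labels $1$ and $2$. This gives
$$\mathbb E\max\{d_{12},0\}\le e^{2\varepsilon}\,\mathbb E\max\{-d_{12},0\}+O(\delta).$$
By Claim 6.1, it follows that
$$P_t-P_{t-1}\le O(\varepsilon\|d_{12}\|+\delta)\le O\left(\varepsilon\sqrt{P^*}\Big(\frac1{\sqrt t}+\frac1{\sqrt{m-t+1}}\Big)+\varepsilon^2+\delta\right).$$
Sum over $t$ up to the index at which $P^*$ is attained. We obtain
$$P^*\le P_0+O(\varepsilon\sqrt{mP^*})+O\big(m(\varepsilon^2+\delta)\big)\le P_0+\tfrac12P^*+O\big(m(\varepsilon^2+\delta)\big).$$
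Since $P_m\le P^*$, Lemma 4.6 follows. ∎

## 7 Amplification under Quadratic Leakage

This section proves Lemma 5.2. The first claim uses the boosting argument of [TTV09]. Bounding the computational distance of product distributions through the Hellinger distance of proxy distributions is due to [MPV25]; see also [DT25].

**Claim 7.1.** Suppose that $|\mathbb E\nu|\le\frac12$ and that $\nu$ has quadratic leakage $\Lambda$ given $V$, where $\Lambda$ is noticeable. For $k\le\mathrm{poly}(\kappa)$, every efficient algorithm distinguishes $k$ independent samples of $(V\mid\nu=1)$ from $k$ independent samples of $(V\mid\nu=-1)$ with advantage at most $4\sqrt{k\Lambda}$.

*Proof.* We may assume that $\Lambda<1/4$. Fix a distinguisher and a small noticeable $\lambda$. Let $\mathcal F$ consist of the constant $1$, all tests obtained by hardwiring the coins and all but one sample of the distinguisher, and the negatives of these functions.

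Start with $h=0$. While some $f\in\mathcal F$ has $\mathbb E[(\nu-h)f]>\lambda$, replace $h$ by $h+\lambda f$, clipped to $[-1,1]$. Each step lowers $\mathbb E(\nu-h)^2$ by at least $\lambda^2$, so the final $h$ is efficient. It satisfies $\mathbb E(\nu-h)^2\le1$, and hence
$$\mathbb Eh^2\le2\,\mathbb E[\nu h]\le2\Lambda+\tfrac12\mathbb Eh^2.$$
Thus $\mathbb Eh^2\le4\Lambda$.

Let $\mu_\pm$ have density $(1\pm h)/(1\pm\mathbb Eh)$ relative to the distribution of $V$. By the stopping condition, tests in $\mathcal F$ distinguish $\mu_\pm$ from $(V\mid\nu=\pm1)$ with advantage $O(\lambda)$. By a hybrid argument, replacing all the samples by samples of $\mu_\pm$ costs $O(k\lambda)$.

The Bhattacharyya coefficient of $\mu_+$ and $\mu_-$ is at least $\mathbb E\sqrt{1-h^2}\ge1-4\Lambda$. Their $k$-fold products therefore have statistical distance at most
$$\sqrt{1-(1-4\Lambda)^{2k}}\le\sqrt{8k\Lambda}.$$
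Choose $\lambda$ so that the hybrid cost is at most $\sqrt{k\Lambda}$. ∎

*Proof of Lemma 5.2.* Call $\nu=uv$ the *noise bit* of an execution.

**Distillation.** Let $\mathsf D_0$ be the given protocol. The protocol $\mathsf D_{d+1}$ runs $\mathsf D_d$ twice, obtaining $(u,v)$ and $(u',v')$, and the parties announce $uu'$ and $vv'$. If these are equal, they output $(u,v)$. Otherwise they start again. Each attempt succeeds with probability at least $\frac12$, so $\mathsf D_d$ makes at most $4^d$ calls to $\mathsf D_0$ in expectation.

The parties find $k=2^d$ with $2\le k\alpha\le16$. By induction, the $k$ surviving executions in $\mathsf D_d$ are distributed as independent executions conditioned on having equal noise bits. Discarded executions are independent of them. The final noise bit thus has odds
$$o=\frac{\Pr[\nu=-1]}{\Pr[\nu=1]}=\Big(\frac{1-\alpha}{1+\alpha}\Big)^k\in[e^{-48},e^{-4}].$$
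Each party can compute all announcements about surviving executions from its own bits. By Claim 7.1, its views given $\nu=1$ and given $\nu=-1$ are $\zeta$-indistinguishable, where $\zeta=16\sqrt{c_1}$.

**Transfer.** Run $\mathsf D_d$ four times, obtaining $(u_{b,i},v_{b,i})$ with noise bits $\nu_{b,i}$, for $b\in\{0,1\}$ and $i\in\{1,2\}$. Party $\mathsf A$ sends the two products $u_{b,1}u_{b,2}$, from which $\mathsf B$ computes the two products $\nu_{b,1}\nu_{b,2}$. If the latter are equal, he requests a restart. Otherwise he lets $c$ be the index whose product is $1$. Party $\mathsf A$ outputs $(u_{0,1},u_{1,1})$, and $\mathsf B$ outputs $(c,v_{c,1})$.

An attempt is accepted with probability at least a universal constant. The transfer errs exactly when $\nu_{c,1}=-1$, which has probability $o^2/(1+o^2)<0.001$.

For either party, a hybrid argument lets us replace the four noise bits by independent copies that are also independent of its four views, at cost $4\zeta$. Conditioning on acceptance increases this cost to $O(\zeta)$. After the replacement, the following hold.

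- The index $c$ is uniform given the view of $\mathsf A$ and the error bit.
- The bit $\nu_{1-c,1}$ is uniform given the view of $\mathsf B$, both noise products and the error bit. Hence so is $u_{1-c,1}=v_{1-c,1}\nu_{1-c,1}$.

Both guessing probabilities are therefore at most $\frac12+O(\sqrt{c_1})$, which is below $0.505$ for small $c_1$.

Finally, stop after $1000$ times a polynomial upper bound on the expected running time, and output random bits in that case. This changes every probability by at most $0.001$. The resulting PPT protocol is a weak OT. ∎
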